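# Half the Entropy: Model-Free Payload Limits for Rank-Interval Watermarks on Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-interval watermarks such as PIVOT arrange the next-token probabilities in a secret random order and select a token with a keyed scalar. We bound the payload of such samplers, over all codes and decoders, when the verifier does not know which tokens are likely. If the next-token law has entropy $H$ and is supported on $K$ of $V$ tokens, the payload rate is at most $H/2+\log(1+2K^2/V)$ nats per token.

We then allow $d$ unbiased interval-reweighting layers, each with a fresh uniformly random order. For fixed $d$ and $V\ge K^2$, we determine the leading term of the optimal rate as $K\to\infty$ in two settings. For laws with collision probability at most $1/K$, it is $(1-2^{-d})\log K$. For Zipf's law on $K$ tokens, it is only $d\log\log K$, whereas Gumbel-max sampling attains $(1/2-o(1))\log K$. An explicit sampler with nested windows attains both optimal rates.

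## 1 Introduction

A multi-bit watermark lets a key holder recover an identifier from generated text. PIVOT (Zhang et al. 2026) does this without changing the text distribution and without querying the language model during verification. It builds on the inverse transform watermark (Kuditipudi et al. 2024) and encodes a bit in the direction in which a secret vocabulary order is traversed. Its score is minimax among additive scores of one pivot over a relaxed moment class. This leaves open how much could be gained by changing the pivot, the score, and the code together.

Existing theory treats either one detector family or all samplers at once. Li et al. (2025) optimize the score of a scalar inverse transform pivot when the second-largest token probability vanishes. For unrestricted samplers, entropy bounds the evidence per token (Huang et al. 2023), and Lattimore (2026) gives finer detection bounds for symmetric sources. Gilani et al. (2026) express the unrestricted capacity as an optimization problem and evaluate it for two equiprobable tokens. These results do not measure the cost of sampling along a secret order.

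A natural way to strengthen a sampler is to stack layers, as in tournament sampling (Dathathri et al. 2024) and ensembles of DiPmark (Wu et al. 2024, 2025). Chen et al. (2026) show that each layer consumes entropy, and find that weaker layers can make a better ensemble. To our knowledge, the best rate at a given depth has not been determined.

We study these questions for a verifier that must succeed under every relabeling of the next-token law. The law has at most $K$ atoms, and each layer uses a fresh uniformly random order. We make three contributions.

- **(i)** One layer carries at most half the entropy, up to the additive term $\log(1+2K^2/V)$. With $d$ layers the fraction is $1-2^{-d}$, up to a further term logarithmic in the entropy.
- **(ii)** On Zipf's law with entropy $H$, for $V\ge K^2$ and fixed $d$, the rate is at most $(d+o(1))\log H$.
- **(iii)** For fixed $d$, nested windows match the leading term of (i) on uniform laws and of (ii) on Zipf's law, with finite-sample error bounds.

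## 2 Methodology

### 2.1 Problem setup

The vocabulary has $V$ tokens. A *source in $\mathcal P$* assigns a next-token law $P_t\in\mathcal P$ to every history. The encoder embeds a message $r\in[m]$ in tokens $W_1,\dots,W_T$. The verifier sees the text and the key, and outputs a message or $0$ for "no watermark."

Logarithms are natural, $H(P)$ is Shannon entropy, and $C$ denotes an absolute constant that may change between occurrences. We write $p_1\ge p_2\ge\cdots$ for the sorted masses of $P$, padded with zeros. The position of a token in this list is its *$P$-index*, with ties broken by a fixed rule. We use three classes:

- $[P]$ consists of all relabelings of $P$.
- $\mathcal G_K=\{P:\sum_vP(v)^2\le 1/K\}$. This is a lower bound on the Gini impurity, which determines the drift of PIVOT's statistic.
- $\mathcal Z_K$ consists of all relabelings of Zipf's law $p_j=1/(jZ)$, $j\le K$, where $Z=\sum_{j\le K}1/j$. Its entropy is $(1/2+o(1))\log K$.

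### 2.2 Encoding: cascades of rank intervals

**Definition 1 (Cascade).** A depth-$d$ cascade is a random tuple $\zeta=(Y_i,\phi_i)_{i\le d}$. The labels $Y_i(v)$ are i.i.d. uniform on $[0,1]$. The tuple $(\phi_i)$ consists of random probability measures on $[0,1]$, is independent of the labels, and satisfies
$$\mathbb E[\phi_i\mid\phi_1,\dots,\phi_{i-1}]=\mathsf{Unif}[0,1].$$
Starting from $P^{(0)}=P$, layer $i$ tiles $[0,1)$ with half-open intervals $I_i(v)$ of lengths $P^{(i-1)}(v)$, in increasing order of $Y_i(v)$. It then sets $P^{(i)}(v)=\phi_i(I_i(v))$. The output is $W\sim P^{(d)}$.

Let $\mathcal F_i$ be generated by the first $i$ layers. Then $P^{(i)}$ is a martingale, so
$$\Pr\{W=v\mid\mathcal F_i\}=P^{(i)}(v).\tag{1}$$
In particular, every cascade preserves the distribution.

A *depth-$d$ scheme* computes $\zeta_t$ from the key, the message, and the earlier tokens. We require only that, under every source, $\zeta_t$ is a depth-$d$ cascade conditionally on the message and the earlier tokens. The code is otherwise arbitrary.

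**Examples.** PIVOT has depth one, with $\phi=\delta_U$ for bit $0$ and $\phi=\delta_{1-U}$ for bit $1$. A DiPmark layer has density $\mathbf 1\{u>a\}+\mathbf 1\{u>1-a\}$. A two-sample tournament layer with continuous scores has density $2u$. The last two fit Definition 1 after the order and the density are jointly reflected with probability $1/2$, which leaves the sampler unchanged.

**Nested windows.** Fix widths $\omega_1,\dots,\omega_d\in(0,1]$, and regard $[0,1)$ as a circle. The key contains fresh labels $Y_{t,i}$ and independent uniform centers $A^{(r)}_{t,i}$ for all positions, layers, and messages. To send $r$, let $\phi_{t,i}$ be uniform on the arc of length $\omega_i$ centered at $A^{(r)}_{t,i}$.

### 2.3 Decoding: distances to the window centers

Let $X^{(r)}_{t,i}\in[0,1/2]$ be the circular distance between $Y_{t,i}(W_t)$ and $A^{(r)}_{t,i}$. On unwatermarked text, these distances are independent and uniform under every source. Given scales $\sigma_i>0$, define
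$$h_i(x)=\log\frac{\sigma_i}{2(\sigma_i+x)^2},\qquad \mathsf S_r=\sum_{t\le T}\sum_{i\le d}h_i\big(X^{(r)}_{t,i}\big).$$
The window decoder returns a maximizer of $\mathsf S_r$ if the maximum exceeds a threshold $\tau$, and returns $0$ otherwise.

## 3 Statistical Framework

### 3.1 Error Criteria

We use the criteria of Zhang et al. (2026). Let $\beta_0$ be the probability of a nonzero output on unwatermarked text. Let $\beta_{\max}$ be the largest probability, over messages, of failing to return the embedded message. Both are maximized over sources in $\mathcal P$.

**Definition 2 (Capacity at depth $d$).** Fix $\alpha\in(0,1)$. The capacity $\mathsf{Cap}_d(\mathcal P)$ is the supremum of $\liminf_T T^{-1}\log m$ over sequences of depth-$d$ schemes and arbitrary verifiers with $\beta_0\le\alpha$ and $\beta_{\max}\to0$.

Our converse bounds pass through the mutual information between the keyed measures and the labels of the output:
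$$J_d(P)=\sup_{\text{cascades}} I\big(\phi_1,\dots,\phi_d;\,Y_1(W),\dots,Y_d(W)\big).$$
All proofs are in the supplementary material.

### 3.2 The Half-Entropy Bound

**Theorem 1 (Entropy bound).** Let $P$ have entropy $H$ and at most $K$ atoms, where $2\le K\le V$. Every depth-$d$ scheme and verifier with $\beta_0\le\alpha$ over $[P]$ satisfies
$$(1-\beta_{\max})\log\frac m\alpha\le T\Big\{J_d(P)+\log\Big(1+\frac{2K^2}{V}\Big)\Big\}+\log2.\tag{2}$$
Moreover,
$$J_1(P)\le \frac H2,\qquad J_d(P)\le(1-2^{-d})\{H+1+\log(1+H)\}.\tag{3}$$

The case $d=1$ covers every change to PIVOT's pivot, score, block allocation, or codebook. It holds even if the verifier knows the sorted probabilities exactly.

To see the origin of the factor $1/2$, take $P$ uniform on $K$ unknown tokens. The selected interval has length $1/K$, but the mass preceding it fluctuates by about $K^{-1/2}$. The proof makes this precise for every $P$ through the influences of a threshold function.

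Some restriction on $K$ is needed. If $P$ is uniform on the entire vocabulary, the preceding mass is known and one layer carries $\log V$ nats.

### 3.3 Power-Law Sources

The loss is greater when $P$ spreads its mass over many scales. Define
$$M_j=p_j+\dots+p_{2j-1},\qquad \lambda_j=\max_{l\le j}\log\frac1{M_l},\qquad\Lambda(P)=\sum_{j:p_j>0}p_j\lambda_j .$$

**Theorem 2 (Multiscale bound).** If $P$ has at most $K$ atoms and $K\ge16$, then
$$J_d(P)\le d\,\Lambda(P)+Cd^2\log\{2+d+\Lambda(P)+\log\log K\}.$$
If $p_j\propto j^{-s}$ for $j\le K$, with $s\ge0$, then $\Lambda(P)\le\log(1/p_1)+s\log2+1$.

On a power law, the main term per layer is therefore the min-entropy $\log(1/p_1)$. Heavy tokens displace the intervals of the lighter ones. An early layer can discard the current heavy tokens, but the proof shows that other tokens take their place, whatever measure $\phi_i$ is used.

### 3.4 Matching Finite-Sample Guarantees

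**Theorem 3 (Nested windows).** Use either of the following settings.

- **(a)** For $\mathcal G_K$, take $\omega_i=\sigma_i=K^{-2^{-i}}$ and $\rho=(1-2^{-d})\log K-d\log8$.
- **(b)** For $\mathcal Z_K$, take $\omega_i=1/Z$, $\sigma_i=(2+d\log Z)/Z$, and $\rho=d\log Z-d\log(16+8d\log Z)$.

Let $\epsilon>0$, $\tau=T(\rho-\epsilon)$, and $R=2\sum_i\log\{1+1/(2\sigma_i)\}$. If $\log(m/\alpha)\le T(\rho-2\epsilon)$, then the window scheme has
$$\beta_0\le\alpha,\qquad\beta_{\max}\le e^{-T\epsilon}+e^{-2T\epsilon^2/R^2}.$$

The repeated square roots in (a) are borrowed from interpolation search (Perl, Itai, and Avni 1978). Combining the three theorems, with $P$ uniform on $K$ tokens in the case of $\mathcal G_K$, gives the capacities.

**Corollary 1.** For fixed $d$, as $K\to\infty$ with $V\ge K^2$,
$$\mathsf{Cap}_d(\mathcal G_K)=(1-2^{-d})\log K+O_d(\log\log K),$$
$$\mathsf{Cap}_d(\mathcal Z_K)=d\log\log K+O_d(\log\log\log K).$$
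If $d$ may grow, carrying a fixed positive fraction of the Zipf entropy $H$ requires $d=\Omega(\sqrt{H/\log H})$.

For comparison, Gumbel-max sampling (Aaronson 2023; Fernandez et al. 2023) attains every rate below $H-2\log(1+H)$ on $[P]$ when $H=H(P)\ge1$. This follows from a routine calculation, included in Section D. The losses above are thus due to the sampler: distribution preservation and model-free verification alone do not force them.

## 4 Numerical Illustration

Table 1 evaluates the formulas for $P$ uniform on $K$ tokens and $V=150{,}000$. It involves no language-model experiment. Already at $K=10$, Gumbel-max exceeds the bound for all depth-one schemes.

| $K$ | Entropy | Depth one, at most | Gumbel-max, at least |
|---|---|---|---|
| 10 | 2.30 | 1.16 | 1.40 |
| 20 | 3.00 | 1.51 | 2.04 |
| 50 | 3.91 | 1.99 | 2.93 |
| 100 | 4.61 | 2.43 | 3.61 |

*Table 1: Rates in nats per token. The last column is $\log K-1+1/K$.*

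## 5 Conclusion

When $V\ge K^2$, no recoding or rescoring of PIVOT carries more than half the entropy plus a constant. Additional layers recover the remainder geometrically on uniform laws. On Zipf's law, each of a fixed number of layers adds only about the logarithm of the entropy.

The converse bounds assume fresh orders without ties and a verifier that cannot predict the likely tokens. The window decoder enumerates all messages. Efficient decoding and the exact depth needed for Zipf sources remain open.

## Supplementary Material

### A. Proof of Theorem 1

Write $\psi(x)=x\log x$.

**Proof of (2).** Draw the message $M$ uniformly, and relabel $P$ independently and uniformly at every position. This is a symmetric source in the sense of Lattimore (2026). Let $q(\cdot\mid\zeta)$ be the output law averaged over one relabeling.

Unwatermarked text is now i.i.d. uniform and independent of $M$ and the key. The verifier outputs $M$ with probability at most $\alpha/m$ on such text, and at least $1-\beta_{\max}$ on watermarked text. Data processing and the chain rule give
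$$(1-\beta_{\max})\log\frac m\alpha-\log2\le\sum_t\mathbb E\,\mathrm{KL}\big(q(\cdot\mid\zeta_t)\,\|\,\mathsf{Unif}\big).$$
Given the relabelings, the message, and the earlier tokens, $\zeta_t$ is a cascade. It therefore suffices to bound one summand for a cascade. By symmetry it equals $\mathbb E\psi(L)$, where $L=Vq(w\mid\zeta)$ and $w$ is a fixed token.

Let $\mathbf v$ be an ordered tuple of $K-1$ distinct tokens other than $w$. For each $j\le K$, give $w$ mass $p_j$ and give $\mathbf v$ the remaining masses in order. Let $F(\mathbf v)\in[0,K]$ be the sum over $j$ of the resulting probabilities of emitting $w$ given $\zeta$. Then $L$ is the average of $F$ over all tuples.

The function $\bar L=\mathbb E[F(\mathbf v)\mid(\phi_i,Y_i(w))_i]$ is the density of $(Y_i(W))_i$ given $(\phi_i)_i$. Since $W$ is independent of the labels, $(Y_i(W))_i$ is marginally uniform. Hence $\mathbb E\psi(\bar L)\le J_d(P)$.

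Let $\bar F$ average $F$ over $n=\lfloor(V-1)/(K-1)\rfloor\ge V/(2K)$ disjoint tuples. Following Hoeffding (1963), $L$ is an average of copies of $\bar F$, so $\mathbb E\psi(L)\le\mathbb E\psi(\bar F)$. Given $(\phi_i,Y_i(w))_i$, the $n$ terms are i.i.d. with mean $\bar L$ and variance at most $K\bar L$. Since $\mathbb E\bar F=1$, Jensen's inequality gives
$$\mathbb E\psi(\bar F)-\mathbb E\psi(\bar L)=\mathbb E\Big[\bar F\log\frac{\bar F}{\bar L}\Big]\le\log\mathbb E\frac{\bar F^2}{\bar L}\le\log\Big(1+\frac Kn\Big).$$
This proves (2). $\square$

For $u,y\in(0,1)$, let $B_j$ be independent Bernoulli$(y)$ variables, indexed by the atoms of $P$. Put $S=\sum_jp_jB_j$, $S_{-j}=S-p_jB_j$, and $\theta=y(1-y)$. Define
$$\iota_j(u,y)=\Pr\{S_{-j}\le u<S_{-j}+p_j\},\qquad f=\sum_j\iota_j .$$
Thus $\iota_j$ is the probability that the interval of token $j$ contains $u$, given that its label is $y$. In particular, $\int\iota_j\,du=p_j$. Set
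$$D_0(P)=\iint f\log f\,du\,dy,\qquad D(P)=\sum_j\iint\iota_j\log\frac{\iota_j}{p_j}\,du\,dy .$$

**Lemma 1.** We have $D_0(P)\le H/2$ and $D(P)\le\frac12\{H+1+\log(1+H)\}$.

*Proof.* The case $H=0$ is trivial. Let $\mu(u,y)=\Pr\{S>u\}$. The number $\iota_j$ is the influence of $B_j$ on $\mathbf 1\{S>u\}$, and we use two standard facts about influences (see O'Donnell 2014).

First, differentiating in each coordinate gives the Margulis–Russo formula $\partial_y\mu=f$. Second, $\mathrm{Cov}(\mathbf 1\{S>u\},B_j)=\theta\iota_j$, so Bessel's inequality gives $\theta\sum_j\iota_j^2\le\mu(1-\mu)$.

By Jensen's inequality with weights $\iota_j/f$,
$$\sum_j\iota_j\log\iota_j+f\log f\le f\log\sum_j\iota_j^2\le f\log\{\mu(1-\mu)\}-f\log\theta .$$
The right side integrates to zero. Indeed, for fixed $u$, the function $\mu$ increases from $0$ to $1$, so
$$\int f\log\{\mu(1-\mu)\}\,dy=\int_0^1\log\{x(1-x)\}\,dx=-2.$$
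Also $\int f\,du=1$, so $\iint f\log\theta=-2$. Therefore
$$D(P)+D_0(P)\le H.\tag{4}$$
Next, $D-D_0=\iint\sum_j\iota_j\log\{\iota_j/(fp_j)\}\ge0$, which proves the first claim.

For the second, let $l<j$ and $x=u-\sum_{i\ne l,j}p_iB_i$. Then
$$\iota_j=(1-y)\Pr\{0\le x<p_j\}+y\Pr\{p_l\le x<p_l+p_j\}.$$
Exchanging $l$ and $j$ enlarges both events, so $\iota_l\ge\iota_j$. Consequently $\iota_j/f\le1/j$. It follows that $D-D_0\le H-\ell$, where $\ell=\sum_jp_j\log j\le H$.

Gibbs' inequality against the law proportional to $j^{-1-1/H}$ on the positive integers gives $H\le(1+1/H)\ell+\log(1+H)$. Thus $H-\ell\le1+\log(1+H)$, a familiar estimate from one-to-one coding (compare Alon and Orlitsky 1994). Adding this to (4) finishes the proof. $\square$

**Proof of (3).** At depth one, $Y_1(W)$ has conditional density $\int f(u,y)\,\phi_1(du)$ given $\phi_1$. Jensen's inequality and $\mathbb E\phi_1=\mathsf{Unif}$ give $J_1(P)\le D_0(P)\le H/2$.

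At depth $d$, put $\Theta_i=(\phi_i,Y_i(W))$ and $\nu_i=\mathcal L(\phi_i\mid\phi_{<i})\otimes\mathsf{Unif}$. By the chain rule, the mutual information equals $\sum_iG_i$, where
$$G_i=\mathbb E\,\mathrm{KL}\big(\mathcal L(\Theta_i\mid\Theta_{<i})\,\|\,\nu_i\big).$$
Conditioning further on $(\mathcal F_{i-1},W)$ can only increase this divergence. By (1) and Bayes' rule,
$$G_i\le\mathbb E\sum_wP^{(i-1)}(w)\,\psi\!\left(\frac{\mathbb E[P^{(i)}(w)\mid\mathcal F_{i-1},\phi_i,Y_i(w)]}{P^{(i-1)}(w)}\right).$$

We apply Jensen's inequality in two ways. Removing the inner expectation gives $G_i\le H_{i-1}-H_i$, where $H_i=\mathbb EH(P^{(i)})$. Alternatively, the inner expectation equals $\int\iota_w(u,Y_i(w))\,\phi_i(du)$, with influences computed for $P^{(i-1)}$. Moving $\psi$ inside this integral gives
$$G_i\le\mathbb E\,D(P^{(i-1)}).\tag{5}$$

Let $\Gamma_i=G_1+\dots+G_i$ and $c=1+\log(1+H)$. The first bound gives $H_{i-1}\le H-\Gamma_{i-1}$. Then (5), Lemma 1, and concavity of the logarithm give $G_i\le\frac12(H+c-\Gamma_{i-1})$. Hence
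$$H+c-\Gamma_i\ge\tfrac12(H+c-\Gamma_{i-1}),$$
and (3) follows by induction. $\square$

### B. Proof of Theorem 2

Lemma 2 bounds the contribution of one layer in terms of $\Lambda$. Lemma 3 shows that a layer cannot increase $\Lambda$ by much.

**Lemma 2.** We have $D(P)\le\Lambda(P)+\log\{3+\Lambda(P)\}+C$.

*Proof.* Esseen's (1966) inequality states that, for any real random variable $S$ and any $z>0$,
$$\sup_a\Pr\{a\le S\le a+z\}\le Cz\int_0^{1/z}|\mathbb Ee^{\mathrm i\xi S}|\,d\xi .$$
Fix an index $w$, and let $\eta=e^{-\lambda_w}$. The event defining $\iota_w$ implies $|S-u|\le p_w$. Also $|1-y+ye^{\mathrm i\xi p}|^2=1-4\theta\sin^2(\xi p/2)$. Therefore
$$\frac{\iota_w(u,y)}{p_w}\le C\int_0^{1/p_w}\exp\Big\{-2\theta\sum_l\sin^2(\xi p_l/2)\Big\}\,d\xi .$$
The range $[0,1]$ contributes at most $1$ to the integral. Cover the rest by ranges $[X,2X]$ with $X=1,2,4,\ldots\le1/p_w$. For each $X$, let $j$ be the first index with $p_j\le1/X$. Then $j\le w$ and $j\le X$.

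*Light tokens.* For $l\ge j$ we have $\sin^2(\xi p_l/2)\ge X^2p_l^2/8$ on this range. By Cauchy–Schwarz, $\sum_{l\ge j}p_l^2\ge M_j^2/j\ge\eta^2/j$. These tokens contribute a factor at most $e^{-x^2/4}$, where
$$x=X\eta\sqrt{\theta/j}\ge\eta\sqrt{\theta X}.$$

*Heavy tokens.* For $l<j$ we have $Xp_l>1$. The range meets at most $CXp_l$ periods of $\sin^2(\xi p_l/2)$, so
$$\int_X^{2X}e^{-2\theta(j-1)\sin^2(\xi p_l/2)}\,d\xi\le \frac{CX}{\sqrt{\theta j}}.$$
As in the usual Fourier proof of the Littlewood–Offord bound, Hölder's inequality gives the same bound for the integral of the product of the $j-1$ heavy factors. For $j=1$ that bound is trivial.

The range $[X,2X]$ thus contributes at most
$$\frac{C}{\theta\eta}\,xe^{-x^2/4}\le\frac C{\theta\eta}\min\Big\{1,\frac1{\eta\sqrt{\theta X}}\Big\}.$$
Summing over $X$ gives $\iota_w/p_w\le C(\theta\eta)^{-1}\log\{e/(\theta\eta)\}$. Insert this into the definition of $D(P)$. The claim follows from $\int\iota_w\,du=p_w$, $\int\log(1/\theta)\,dy=2$, and Jensen's inequality. $\square$

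**Lemma 3.** Let $P$ have at most $K$ atoms, with $K\ge16$, and put $\kappa=\log\log K$. If one layer transforms $P$ into $P^+$, then
$$\mathbb E\Lambda(P^+)\le\Lambda(P)+C\log\{2+\Lambda(P)\}+\log\kappa .$$

*Proof.* Discard tokens of zero $P$-mass, and assign the point $1$ to the last interval. Let $Q:[0,1]\to[0,1]$ be the quantile function of $\phi$. The sets $I^+(v)=Q^{-1}(I(v))$ are intervals of lengths $P^+(v)$.

Draw an independent uniform $U^+$, put $U=Q(U^+)$, and let $W$ be the token with $U\in I(W)$. Given the layer, $W\sim P^+$. Marginally, $U$ is uniform and independent of the labels.

Let $\lambda$ and $\lambda^+$ be the values of $\lambda_j$ attached to $W$ under $P$ and $P^+$. Their expectations are $\Lambda(P)$ and $\mathbb E\Lambda(P^+)$. For $0<\eta\le1$ and $0<\gamma\le1/4$, put $n=\lceil768\,\kappa\gamma^{-5}\eta^{-1}\rceil$. We will show that
$$\Pr\{\lambda\le\log(1/\eta),\ \lambda^+>\log(2n/\gamma)\}\le C\gamma.\tag{6}$$

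*Step 1: heavy tokens remain available near both ends of the order.* Let $j^*$ be the last index with $\lambda_{j^*}\le\log(1/\eta)$. If there is none, (6) is trivial. Put
$$z=\gamma p_{j^*},\qquad x_0=\gamma^4\eta/96,\qquad N(x)=\#\{j:p_j>x\}.$$
For $x\ge z$ and $j=\min\{N(x)+1,j^*\}$, we have $\eta\le M_j\le jp_j\le\{N(x)+1\}x/\gamma$. Consequently
$$N(2x)\ge\frac{\gamma\eta}{4x}\ge24\gamma^{-3}\qquad(z\le x\le x_0).$$

The two *reserves* are the sets of tokens with labels in $[0,\gamma^2]$ and in $[1-\gamma^2,1]$. Let $\mathcal E$ be the event that each reserve satisfies both of the following:

- Its total mass is below $\gamma$.
- It contains at least $\gamma^2N/2$ of the $N$ heaviest tokens, for every $N\ge24\gamma^{-3}$ up to the support size.

The Markov and Chernoff inequalities give
$$\Pr(\mathcal E^c)\le2\gamma+2\sum_{N\ge24\gamma^{-3}}e^{-\gamma^2N/8}\le4\gamma .$$
On $\mathcal E$, each reserve has at least $\gamma^3\eta/(8x)$ tokens of mass above $2x$, simultaneously for all $x\in[z,x_0]$.

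*Step 2: a long list of points is rarely separated completely.* Fix deterministic points $a_0\le\dots\le a_n$ in $[0,1]$. Call $l$ *split* if $a_{l-1}$ and $a_l$ lie in different intervals $I(v)$. Call $l$ *regular* if $2\le l\le n-2$ and
$$a_l-a_{l-1}\ge z,\qquad a_{l+2}-a_{l-2}\le x_0,\qquad[a_{l-2},a_{l+2}]\subseteq[\gamma,1-\gamma].\tag{7}$$
We claim that if at least $\gamma n$ indices are regular, then
$$\Pr\{\mathcal E\text{ holds and every index is split}\}\le\gamma/\log K.\tag{8}$$

Call a regular $l$ *forward* if $a_{l+1}-a_l\le a_l-a_{l-1}$, and *backward* otherwise. Select at least $\gamma n/6$ regular indices of the same type and the same residue modulo $3$.

Suppose they are forward. Process them in increasing order, revealing the token order from the left. For index $l$, stop after the token containing $a_{l-2}$. Let $e$ be its right endpoint, and put $x=a_l-e$.

Call this trial *admissible* if $l-1$ is split and at least $\gamma^3\eta/(8x)$ unrevealed tokens have mass above $2x$. Admissibility depends only on the revealed tokens. If $l-1$ is split, then $z\le a_l-a_{l-1}\le x\le x_0$ and $e\le1-\gamma$. On $\mathcal E$, the entire right reserve is then unrevealed. So all trials are admissible on the event in (8).

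Condition on the revealed tokens in an admissible trial. The remaining order is uniform, and we generate it with fresh uniform labels.

- With probability at least $1/2$, the tokens of mass at most $2x$ and fresh label at most $x/2$ have total mass below $x$.
- Independently, some heavier token has fresh label at most $x/2$ with probability at least $1-e^{-\gamma^3\eta/16}\ge\gamma^3\eta/32$.

If both events occur, the first heavier token starts before $a_l$ and ends after $e+2x\ge a_{l+1}$. Hence $l+1$ is unsplit with conditional probability at least $\gamma^3\eta/64$. Whether it is split is known at the next stopping point, because the selected indices differ by at least $3$.

For backward indices, reveal from the right. Stop after the token containing $a_{l+2}$, let $e$ be its left endpoint, and put $x=e-a_l$. If $l+2$ is split, then $z\le a_l-a_{l-1}<x\le x_0$. The same argument with the left reserve leaves $l$ unsplit with conditional probability at least $\gamma^3\eta/64$.

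In either case, the probability in (8) is at most
$$(1-\gamma^3\eta/64)^{\gamma n/6}\le e^{-2\kappa/\gamma}\le\gamma/\log K .$$

*Step 3: proof of (6).* Let $j\le K+1$ be the first index with $M_j^+<\gamma/(2n)$, where $M^+$ is computed from $P^+$. Put $b=\lceil\log_2(j/\gamma)\rceil$. Divide $[0,1]$ into $2^b$ equal blocks, and divide each block into $n$ cells of length
$$\delta=2^{-b}/n>\gamma/(2jn).$$
Applying $Q$ to the grid points of a block gives points $a_0,\dots,a_n$. Call a cell split or regular when its index is. This construction depends only on the layer, so it is independent of $U^+$.

On the event in (6), $W$ has $P$-index at most $j^*$ and $P^+$-index at least $j$. First discard two events:

- The $P^+$-index of $W$ lies in $[j,2j)$. This has probability at most $\gamma$.
- $U^+$ is within $2^{-b}$ of an endpoint of some $I^+(v)$ with $P^+$-index below $2j$. Given the layer, this has probability at most $8j2^{-b}\le8\gamma$.

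The block containing $U^+$ then meets only intervals of $P^+$-index at least $2j$. These have lengths at most $M_j^+/j<\delta$. An unsplit cell would lie inside one of them, so every cell of this block is split.

Next discard the event that the cell containing $U^+$ is not regular. It is one of the three excluded cells of its block with probability $3/n\le\gamma$. The conditions in (7) are handled in turn:

- If the first fails, then $U$ is within $z$ of an endpoint of $I(W)$, since the cell is split. As $W$ has $P$-index at most $j^*$, this has probability at most $2zj^*\le2\gamma$.
- The second fails for at most $4/x_0$ cells in total, since $Q$ is monotone with values in $[0,1]$. This has probability at most $4\delta/x_0\le4\gamma$.
- If the second holds and the third fails, then $U$ is within $2\gamma$ of $\{0,1\}$. This has probability at most $4\gamma$.

Finally, discard $\mathcal E^c$, and discard the event that the cell is regular while its block has fewer than $\gamma n$ regular cells. The latter has probability at most $\gamma$.

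On what remains, $\mathcal E$ holds, and the block of $U^+$ is completely split and has at least $\gamma n$ regular cells. For each fixed value of $b$, condition on $(\phi,U^+)$ and apply (8). There are $O(\log K)$ possible values of $b$, so a union bound proves (6).

*Step 4: integration.* For $u\ge0$ and each integer $a\ge0$, apply (6) with $\eta=e^{-a}$ and $\gamma=e^{-u}(a+2)^{-2}$. Summing over $a$ gives
$$\Pr\big\{\lambda^+>\lceil\lambda\rceil+12\log(\lceil\lambda\rceil+2)+\log\kappa+C+6u\big\}\le Ce^{-u}.$$
Integrate over $u$ and apply Jensen's inequality. $\square$

**Completion of the proof.** Put $\Lambda_i=\mathbb E\Lambda(P^{(i)})$ and $B=2+d+\Lambda(P)+\kappa$. Applying Lemma 3 conditionally on $\mathcal F_{i-1}$, and then Jensen's inequality, gives
$$\Lambda_i\le\Lambda_{i-1}+C\log(2+\Lambda_{i-1})+\log\kappa.$$
By induction, $\Lambda_i\le\Lambda(P)+C'i\log B$ for all $i\le d$, where $C'$ is a large absolute constant. Indeed, the induction hypothesis gives $2+\Lambda_{i-1}\le(1+C')B^2$, so the next increment is at most $C'\log B$. Summing (5) and applying Lemma 2 proves the first assertion.

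For a power law, let $\bar p_j=\sum_{l\ge j}p_l$. Then $\bar p_j\le j\sum_{i\ge1}p_{ij}\le j^{1-s}$. If $2j-1\le K$, then $M_j\ge jp_1(2j)^{-s}\ge2^{-s}p_1\bar p_j$. Otherwise $M_j=\bar p_j$. Hence
$$\lambda_j\le\log(2^s/p_1)+\log(1/\bar p_j).$$
Finally, $\sum_jp_j\log(1/\bar p_j)\le\int_0^1\log(1/x)\,dx=1$. $\square$

### C. Proof of Theorem 3

If $r$ was not embedded, its centers are independent of the text and the labels. Since $2\int_0^{1/2}e^{h_i(x)}dx\le1$, we have $\mathbb Ee^{\mathsf S_r}\le1$. The probability that any such message crosses $\tau$ is therefore at most $me^{-\tau}\le\alpha e^{-T\epsilon}$.

For the embedded message, condition on the past, write $P=P_t$, and drop the indices $t$ and $r$. By (1), to compute $\mathbb EX_i$ we may take $W$ to be the token whose layer-$i$ interval contains $U\sim\phi_i$. Then
$$X_i\le\omega_i/2+|Y_i(W)-U|.$$
Here $U$ is uniform and independent of $Y_i$ and $\mathcal F_{i-1}$. Moreover, $Y_i(W)$ is the $U$-quantile of the distribution function $F(y)=\sum_vP^{(i-1)}(v)\mathbf 1\{Y_i(v)\le y\}$. Computing the area between $F$ and the diagonal in two ways gives
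$$\mathbb E|Y_i(W)-U|=\int_0^1\mathbb E|F(y)-y|\,dy .$$

Fix a token set $\mathcal B$. Bound its contribution to $F(y)-y$ by the triangle inequality, and bound the rest by its standard deviation. We have $\mathbb EP^{(i-1)}=P$ and $P^{(i-1)}\le P/(\omega_1\cdots\omega_{i-1})$. It follows that
$$\mathbb EX_i\le\frac12\left\{\omega_i+P(\mathcal B)+\Big(\frac{\sum_{v\notin\mathcal B}P(v)^2}{\omega_1\cdots\omega_{i-1}}\Big)^{1/2}\right\}.$$

In (a), take $\mathcal B=\varnothing$. The square root is then at most $\omega_i$. In (b), take the tokens of index at most $\lceil Z^d\rceil$. Then $P(\mathcal B)\le(2+d\log Z)/Z$, and the square root is at most $1/Z$. In both cases $\mathbb EX_i\le\sigma_i$.

Each $h_i$ is convex and decreasing. The conditional mean of the score of one token is therefore at least $\sum_ih_i(\sigma_i)=\rho$, and its range has length $R$. The Azuma–Hoeffding inequality gives $\Pr\{\mathsf S_r\le\tau\}\le e^{-2T\epsilon^2/R^2}$. Adding the two error probabilities completes the proof. $\square$

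### D. The Gumbel-max comparison

For each message and position, draw independent standard exponentials $E_v$, and emit $W=\arg\min_vE_v/P(v)$. Put $\xi=-\log(1-e^{-E_W})$ and $h(\xi)=\xi-2\log(1+\xi)$.

For a message that was not embedded, $\xi$ is standard exponential, so $\mathbb Ee^{h(\xi)}=1$. For the embedded message, $E_W/P(W)$ is standard exponential. Hence $\mathbb E\xi\ge-\mathbb E\log E_W\ge H$.

The function $h$ is convex and increases on $[1,\infty)$, so $\mathbb Eh(\xi)\ge H-2\log(1+H)$ when $H\ge1$. On $[P]$ the scores are i.i.d. The union bound of Section C and the law of large numbers then attain every smaller rate.

If $P$ is uniform on $K$ tokens, the score $\log K-(K-1)E_W$ has exponential mean one under the null and mean $\log K-1+1/K$ under the watermark. This gives the last column of Table 1.
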